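# WEIGHTED SCALARIZATION BEYOND THE $L_p$-METRIC AND PARETO OPTIMALITY

Claude

*Autonomous unpublished manuscript*

Multicriteria problems are scalarized by applying a function $S$ to weighted deviations from goals that bound the criteria from above. The weights sum to one, and $S$ is continuous, monotone, coercive and strictly increasing along rays. It is proved that every Pareto optimal point of every convex problem can be obtained in this way if and only if $S$ is quasiconvex. More generally, the functions $S$ that in every problem reach all points reached by a given monotone norm are determined. For homogeneous $S$ the loss caused by non-convexity is estimated from both sides. The monotone norms that reach all properly Pareto optimal points of convex problems with positive weights are also characterized.

*Keywords:* multicriteria optimization, (proper) Pareto optimality, scalarization, monotone norm, factorization

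*AMS Subject Classification:* 90C29

## 1. INTRODUCTION

A common way of maximizing several criteria $f_1,\dots,f_m$ over a set $X$ is to choose goals $g_i\ge\sup_X f_i$ and weights $w_i\ge 0$ with sum one, and to minimize

$$S\bigl(w_1(g_1-f_1(x)),\dots,w_m(g_m-f_m(x))\bigr).$$

Šipošová [18, Proposition 4] used Hölder's inequality to prove the following. If the target set is convex, the goals are the individual maxima, and $S$ is the $L_p$-norm with $1<p<\infty$, then every Pareto optimal point is a minimizer for suitable weights.

Much of the related work on exact attainability keeps the $L_p$-norm and lets $p$ grow. This includes the convexification of non-convex frontiers by Li [12] and by Goh and Yang [4], the treatment of discrete problems in [7], and the attainability results of Neussel and Stein [15]. Density of compromise solutions goes back to Gearhart [2]. For general $S$, Helfrich, Herzel, Ruzika and Thielen [6] study how well the minimizers *approximate* the Pareto set. The closest necessary and sufficient condition known to us is in [14]: under a differentiability assumption, the transformations preserving efficiency and supportedness are the componentwise strictly increasing convex ones. There the weights are applied after the transformation, so the scalarization remains additive.

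We determine all functions $S$, within the class described in the abstract, for which Šipošová's theorem is true. They are exactly the quasiconvex ones (Proposition 4). This follows from our main result, Proposition 3, which makes no convexity assumption on the problem. For an arbitrary monotone norm $N$, it gives necessary and sufficient conditions for $S$ to reach everything that $N$ reaches.

Hölder's inequality is replaced by pointwise factorization, a tool from the theory of Banach lattices [8, 11, 13, 16]. When $S$ is a norm, the sufficiency part of Proposition 4 follows quickly from Lozanovskii's factorization theorem [13]. Our contribution lies in the converse and its quantitative form, the treatment of non-homogeneous functions, and the comparison with an arbitrary monotone norm.

Section 2 fixes the terminology. Section 3 contains the results just described, as well as a complete comparison of ordered weighted norms. In Section 4 we characterize the norms for which positive weights suffice at properly Pareto optimal points of convex problems. This shows that Proposition 6 of [18] is false as stated, and provides a repair.

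## 2. PARETO OPTIMALITY AND SCALARIZING FUNCTIONS

Let $m\ge2$ be fixed. Products, quotients, powers and inequalities of vectors are taken coordinatewise, so $z>0$ means that all entries are positive. The scalar product is $y\cdot z$, the unit vectors are $e_i$, and $\mathbf 1=(1,\dots,1)$. We put $\Delta=\{w\ge0:\ \mathbf 1\cdot w=1\}$.

By a *problem* we mean the task

$$\text{“max”}\ (f_1(x),\dots,f_m(x))\quad\text{subject to } x\in X \tag{1}$$

together with finite goals $g_i\ge\sup_Xf_i$. The goals are *ideal* if $g_i=\max_X f_i$. We write $a(x)=g-f(x)\in\mathbb R^m_+$.

A point $x^*\in X$ is *Pareto optimal* if $a(x)\le a(x^*)$ implies $a(x)=a(x^*)$. It is *properly Pareto optimal* [3] if there is a $d>0$ such that, whenever $a_i(x)<a_i(x^*)$, some $j$ satisfies $a_i(x^*)-a_i(x)\le d\,(a_j(x)-a_j(x^*))$.

For $1\le p<\infty$, a problem is *$p$-convex* if $\{a(x)^p:x\in X\}+\mathbb R^m_+$ is convex. This is the kind of convexity produced in [4, 12]. For $p=1$ we simply call the problem *convex*. Problems with a convex target set $f(X)$ are convex, and so are problems with concave criteria on a convex set.

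A *scalarizing function* is a continuous function $S:\mathbb R^m_+\to\mathbb R_+$ with $S(0)=0$ that is non-decreasing in each variable, strictly increasing on each ray from the origin, and tends to infinity as $|z|\to\infty$. A convex, positively homogeneous scalarizing function is a *monotone norm*. A point $x^*$ is *$S$-attainable* if, for some $w\in\Delta$, it solves

$$\min\ S(w\,a(x))\quad\text{subject to }x\in X. \tag{2}$$

For homogeneous $S$ the normalization of $w$ is immaterial. If $a_i(x^*)=0$ for some $i$, then $x^*$ is $S$-attainable with $w=e_i$.

We use three standard facts. First, by separation, a Pareto optimal point of a $p$-convex problem minimizes $\lambda\cdot a(x)^p$ for some $\lambda\in\Delta$, and so it is $L_p$-attainable. Second, a properly Pareto optimal point of a convex problem minimizes $\lambda\cdot a(x)$ for some $\lambda>0$. This is Geoffrion's theorem [3] for the criteria $-z_i$ on $a(X)+\mathbb R^m_+$. Third, if $N$ is a monotone norm, $u>0$ and $N(u)=1$, then a subgradient $y$ of $N$ at $u$ satisfies

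$$y\ge0,\qquad y\cdot u=1,\qquad y\cdot z\le N(z)\ \text{ for all } z\ge0. \tag{3}$$

Adapting a term from [1], we call a compact set $K\subset\mathbb R^m_+$ a *corner* if it contains a positive vector and if $0\le z'\le z\in K$ implies $z'\in K$. The convex hull of a corner is a corner. The *level sets* $K_s=\{z:S(z)\le s\}$, $s>0$, of a scalarizing function are corners. Positive vectors are dense in $K_s$, because $S(tz)<s$ for $z\in K_s$ and $0\le t<1$. The function $S$ is *quasiconvex* if all $K_s$ are convex. The *ball* of a monotone norm $N$ is $B=\{z\ge 0:N(z)\le1\}$.

For a corner $K$ and $\mu\ge 0$ put

$$H_K(\mu)=\max_{z\in K}\sum_{\mu_i>0}\mu_i\log z_i .$$

This is Kalton's indicator function [9] and, up to sign, the entropy of [1]. If $K$ is convex and $\mu\in\Delta$, then $u\in K$ attains $H_K(\mu)$ if and only if $u$ is positive on the support of $\mu$ and

$$\sum_{\mu_i>0}\mu_i z_i/u_i\le1\quad\text{for all }z\in K. \tag{4}$$

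Necessity follows by differentiating along the segment from $u$ to $z$, and sufficiency from $\log t\le t-1$. For $\mu>0$ the maximizer is unique, by strict concavity. This is the finite-dimensional form of Lozanovskii's theorem [8, 13].

Finally, let $B$ be the ball of $N$, let $K$ be a corner, and let $C=\{c\ge0:cK\subset B\}$, which is a convex corner. We call $K$ a *factor* of $B$ if $B=CK=\{cz:c\in C,\ z\in K\}$; compare [11]. Since $CK$ is a corner contained in $B$, this is equivalent to the following condition:

$$\text{for each } u>0 \text{ with } N(u)=1 \text{ there is a positive } v\in K \text{ with } N(uz/v)\le1 \text{ for all } z\in K. \tag{5}$$

## 3. PARETO OPTIMALITY AND THE CHOICE OF THE SCALARIZING FUNCTION

We first prove a quantitative converse of (4): a corner on which (4) can always be nearly achieved is nearly convex. Let $\psi(r)=r+1/r-2=(r-1)^2/r$ for $r>0$. This function is positive except at $r=1$ and strictly increasing on $[1,\infty)$.

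**Proposition 1.** Let $K$ be a corner, let $\xi$ be a positive vector in $D=\operatorname{conv}K$, and let $k>1$.

(i) There are a positive $\mu\in\Delta$ and a point $u>\xi/k$ attaining $H_D(\mu)$ such that $\mu_i\,\psi(ku_i/\xi_i)\ge\psi(k)/m$ for all $i$.

(ii) Suppose that for every positive $\mu\in\Delta$ there is a positive $v\in K$ with $\sum_i\mu_iz_i/v_i\le1+\psi(k)/m$ for all $z\in K$. Then $\xi/k\in K$.

*Proof.* (i) For $u\in D$ with $u>\xi/k$ write $r_i=ku_i/\xi_i$ and $t_i=1/(r_i-1)$. Choose $u$ minimizing $\sum t_i$, which is possible because the sublevel sets of this function are compact. Comparison with $u=\xi$ gives $\sum t_i\le m/(k-1)$. Differentiating towards any $z\in D$, we obtain

$$\sum_i t_i^2r_i\,z_i/u_i\le Z,\qquad\text{where }Z=\sum_it_i^2r_i=\sum_it_i^2+\sum_it_i .$$

Thus (4) holds on $D$ with $\mu_i=t_i^2r_i/Z=1/(Z\psi(r_i))$. The choice $z=\xi$ gives $k\sum t_i^2\le Z$. Hence $Z\le Z/k+m/(k-1)$, that is, $Z\le m/\psi(k)$. This proves (i).

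(ii) Take $\mu$, $u$ and $r$ from (i), and the corresponding $v$. The assumed inequality extends to $D$, so $\sum\mu_iu_i/v_i\le1+\psi(k)/m$. By (4), $\sum\mu_iv_i/u_i\le1$. Adding these inequalities, we get for every $j$

$$\mu_j\psi(u_j/v_j)\le\sum_i\mu_i\psi(u_i/v_i)\le\psi(k)/m\le\mu_j\psi(r_j).$$

As $r_j>1$, it follows that $u_j/v_j\le r_j$. Therefore $\xi/k\le v$, and so $\xi/k\in K$. □

The next statement turns factorization into a convexity test. After taking logarithms, its second condition is the classical support function criterion for Minkowski summands [17, Section 3.2]; see also [9]. Convexity of $K$ itself is supplied by Proposition 1.

**Proposition 2.** Let $B$ be the ball of a monotone norm $N$, and let $K$ be a level set of a scalarizing function. Then $K$ is a factor of $B$ if and only if $K$ is convex and $H_B-H_K$ is convex on $\mathbb R^m_+$.

*Proof.* Let $B=CK$. Then $H_B-H_K=H_C$. This function is convex, being the supremum of $\mu\cdot\log c$ over the positive $c\in C$.

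Given a positive $\mu\in\Delta$, let $u$ attain $H_B(\mu)$. Then $u>0$ and $N(u)=1$, so (5) provides a vector $v$. Applying (4) to the points $uz/v\in B$ gives $\sum\mu_iz_i/v_i\le1$ for $z\in K$. By Proposition 1(ii) with $k\to1$, the set $K$ contains all positive vectors of $\operatorname{conv}K$. These are dense in $\operatorname{conv}K$, so $K$ is convex.

Conversely, let $h=H_B-H_K$ be convex. Fix a positive $\xi\in B$ and $k>1$. Proposition 1(i) gives a positive $\mu\in\Delta$ such that the unique point $u$ attaining $H_B(\mu)$ satisfies $u>\xi/k$. Let $\gamma$ be a subgradient of $h$ at $\mu$. By homogeneity, $\gamma\cdot\nu\le h(\nu)$ for all $\nu\ge0$, with equality at $\nu=\mu$. Put $c_i=e^{\gamma_i}$.

We claim that $c\in C$. For a positive $z\in K$ let $t=N(cz)$ and $u'=cz/t$. Choose $y$ as in (3) for $u'$, and put $\nu=yu'\in\Delta$. By (4), the point $u'$ attains $H_B(\nu)$. Consequently

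$$H_B(\nu)+\log t=\nu\cdot\log(cz)\le\gamma\cdot\nu+H_K(\nu)\le H_B(\nu).$$

Thus $t\le1$, and the claim follows by density.

If $v$ attains $H_K(\mu)$, then $cv\in B$ attains $H_B(\mu)$, so $cv=u$. Hence $\xi/k\in CK$. Such points are dense in $B$, and $CK$ is compact, so $B=CK$. □

For a monotone norm $N$ and $b>0$, let $T(N,b)$ be the problem with $X=\{x\ge0:N(bx)=1\}$, criteria $f_i(x)=-x_i$, and the ideal goals $g=0$. In this problem $a(x)=x$. We can now state the main result.

**Proposition 3.** Let $N$ be a monotone norm with ball $B$, and let $S$ be a scalarizing function. The following are equivalent.

(a) In every problem, every $N$-attainable point is $S$-attainable.

(b) In every problem $T(N,b)$, every positive feasible point is $S$-attainable.

(c) Every level set $K_s$ of $S$ is a factor of $B$.

(d) $S$ is quasiconvex, and $H_B-H_{K_s}$ is convex for every $s>0$.

If these conditions hold, $x^*$ minimizes $N(w\,a(x))$ for some $w\in\Delta$, and $a(x^*)>0$, then the weights for $S$ can be chosen with the same support as $w$.

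*Proof.* Conditions (c) and (d) are equivalent by Proposition 2. Also (a) implies (b), since $N(bx)$ is constant on the feasible set of $T(N,b)$.

For the remaining implications, consider a vector $u>0$ with $N(u)=1$. Call $v>0$ *good* if

$$S(z)\le S(v)\ \Longrightarrow\ N(uz/v)\le1, \tag{6}$$

and call $S(v)$ its *level*. The good vectors of level $s$ are precisely the vectors $v$ in (5) for $K=K_s$. Indeed, such a $v$ cannot have $S(v)<s$, since then $z=tv$ would violate (5) for some $t>1$.

We shall need that, for $0<s\le s'$, the good vectors with level in $[s,s']$ form a compact set. They lie in $K_{s'}$. As $K_s$ contains the points $\delta e_i$ for some $\delta>0$, they satisfy $v_i\ge\delta u_iN(e_i)$. So any limit $v$ of a sequence $v^n$ of them is positive. If $S(z)\le S(v)$ and $0<t<1$, then $S(tz)<S(v^n)$ for large $n$, whence $N(tuz/v^n)\le1$. Letting $n\to\infty$ and then $t\to1$ shows that $v$ is good.

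*(b) implies (c).* Fix $u$. We first show that

$$\text{for every }\xi>0\text{ there is a good }v\text{ with }\sum_i v_i/\xi_i=1. \tag{7}$$

The point $\xi$ is feasible in $T(N,b)$ for $b=u/\xi$. Take $w\in\Delta$ for which $\xi$ solves (2), and put $v=w\xi$. Then $\sum v_i/\xi_i=1$ and $S(v)>0$. Comparison with the feasible points on the coordinate axes shows that $w>0$. Now let $z\ne0$ satisfy $S(z)\le S(v)$, and put $t=N(uz/v)=N(bz/w)$. The point $z/(tw)$ is feasible, so $S(z/t)\ge S(v)\ge S(z)$. This forces $t\le1$ and proves (7).

Fix $s>0$. By (7) there are good vectors of arbitrarily high level. By compactness there is a good vector $v$ whose level $s'$ is the smallest possible subject to $s'\ge s$. We must show that $s'=s$.

Suppose that $s'>s$. By continuity and compactness, $K_s\subset\theta K_{s'}$ for some $\theta<1$. Take $y$ from (3), put $\mu=yu\in\Delta$, and define

$$\ell(z)=\sum_i\mu_iz_i/v_i\le N(uz/v).$$

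By (6), $\ell\le\theta$ on $K_s$. A good vector $v'$ outside $K_s$ has level at least $s'$. Applying (6) for $v'$ to $z=v$ gives

$$\sum_i\mu_iv_i/v_i'\le N(uv/v')\le1.$$

Since $r+1/r\ge2$, it follows that $\ell(v')\ge1$. For small $\varepsilon>0$, the functional $\ell(z)+\varepsilon\,\mathbf 1\cdot z$ is therefore less than $1$ on $K_s$ and greater than $1$ at all good vectors outside $K_s$. Its coefficients are positive, so this contradicts (7).

*(c) implies (a) and the last assertion.* Let $x^*$ minimize $N(w\,a(x))$. We may assume that $a^*=a(x^*)>0$. Condition (c) persists when $N$ and $S$ are restricted to the coordinates in the support of $w$, since a factorization can be restricted to these coordinates. So we may also assume that $w>0$; the argument below is valid in dimension one as well.

Put $u=wa^*/N(wa^*)$ and $\ell(v)=\sum v_i/a_i^*$. Let $G_s$ be the set of good vectors of level $s$, which is non-empty by (c). It is convex, because $K_s$ is convex and $v\mapsto N(uz/v)$ is convex for each $z\ge 0$.

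Consider the set of $s>0$ for which $\ell\le1$ somewhere on $G_s$, and the set of $s>0$ for which $\ell\ge1$ somewhere on $G_s$. These two sets cover $(0,\infty)$ and are closed in it, by the compactness proved above. The first contains all small $s$ and the second all large $s$. They therefore intersect, and convexity of $G_s$ yields a good vector $v$ with $\ell(v)=1$.

Then $w'=v/a^*$ is a positive vector in $\Delta$. For $x\in X$ and $z=w'a(x)$ we have

$$N(uz/v)=N(w\,a(x))/N(wa^*)\ge1 .$$

If $S(z)<S(v)$, then $tz$ would violate (6) for some $t>1$. Hence $S(w'a(x))\ge S(v)=S(w'a^*)$. □

Taking $N=L_p$ gives the exact extent of Šipošová's theorem. Her result corresponds to $p=1$ below, with $S$ any $L_q$-norm.

**Proposition 4.** Let $S$ be a scalarizing function and let $1\le p<\infty$. Every Pareto optimal point of every $p$-convex problem is $S$-attainable if and only if $z\mapsto S(z^{1/p})$ is quasiconvex. In particular, if $S$ is not quasiconvex, it misses a Pareto optimal point of a problem with linear criteria on a simplex and ideal goals.

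*Proof.* Each $T(L_p,b)$ is $p$-convex, and all its feasible points are Pareto optimal. So the stated property implies (b) of Proposition 3 for $N=L_p$. By separation, it follows from (a). It is thus equivalent to (c).

By (5), $K_s$ is a factor of the $L_p$-ball exactly when $\{z^p:z\in K_s\}$ is a factor of the $L_1$-ball. These sets are the level sets of the scalarizing function $S(z^{1/p})$. A level set that is a factor of the $L_1$-ball is convex by Proposition 2. Conversely, for a convex level set, (4) gives (5) with $N=L_1$. For the last sentence, note that $T(L_1,b)$ has the form described. □

For instance, let $\varphi$ be continuous, strictly increasing and unbounded, with $\varphi(0)=0$. Then $S(z)=\sum\varphi(z_i)$ works for all $p$-convex problems exactly when $\varphi(t^{1/p})$ is convex. Necessity follows by applying quasiconvexity to the midpoint of $(s,t,0,\dots,0)$ and $(t,s,0,\dots,0)$.

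One may ask whether a markedly non-convex function can still be almost successful. Let $S$ be a positively homogeneous scalarizing function, and put $K=K_1$. Let $\kappa\ge1$ be the maximum of $S$ on $\operatorname{conv}K$, so that $\kappa=1$ exactly for norms. Let $\alpha$ be the infimum of all $\beta\ge1$ with the following property: for every Pareto optimal point $x^*$ of every convex problem, some $w\in\Delta$ satisfies $S(w\,a(x^*))\le\beta S(w\,a(x))$ for all $x\in X$.

**Proposition 5.** For every positively homogeneous scalarizing function,

$$1+\frac{(\kappa-1)^2}{m\kappa}\le\alpha\le\kappa .$$

*Proof.* We first note that $\alpha\le\beta$ whenever each $\mu\in\Delta$ admits a non-zero $v\ge0$ with

$$S(v)\,(\mu\cdot t)\le\beta\,S(vt)\quad\text{for all }t\ge0. \tag{8}$$

Indeed, we may assume that $a^*=a(x^*)>0$. Let $x^*$ minimize $\lambda\cdot a(x)$, where $\lambda\in\Delta$. Take $\mu=\lambda a^*/(\lambda\cdot a^*)$ and $t=a(x)/a^*$. Then $\mu\cdot t\ge1$, so weights proportional to $v/a^*$ have the required property.

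If $v$ attains $H_{\operatorname{conv}K}(\mu)$, then (4) and homogeneity give $\mu\cdot t\le S(vt)$. Since $S(v)\le\kappa$, the upper bound follows.

For the lower bound, let $\beta>\alpha$. Regard a positive $\mu\in\Delta$ as a Pareto optimal point of $T(L_1,\mathbf 1)$. There is a $w\in\Delta$ with $S(w\mu)\le\beta S(wx)$ for all $x\in\Delta$, and taking $x=e_i$ shows that $w>0$. Put $v=w\mu/S(w\mu)\in K$. Choosing $x$ proportional to $z/w$, we get

$$\sum_i\mu_iz_i/v_i\le\beta S(z)\quad\text{for all }z\ge0. \tag{9}$$

Define $k>1$ by $\beta=1+\psi(k)/m$. By Proposition 1(ii) and density, $\operatorname{conv}K\subset kK$. Hence $\kappa\le k$, and so $1+\psi(\kappa)/m\le\beta$. □

**Example 1.** For every $m\ge2$ and every $\kappa>1$, the upper bound in Proposition 5 is attained, and the lower bound for $\alpha-1$ is attained up to the factor $(m/(m-1))^2$.

*Details.* For $S=L_p$ with $0<p<1$ we have $\kappa=m^{1/p-1}$. Taking $z=e_i$ in (9) gives $\mu\le\beta v$, so $S(\mu)\le\beta$. The choice $\mu=\mathbf 1/m$ yields $\alpha=\kappa$.

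Next let $S(z)=\max\{\max_iz_i,\ k\min_iz_i\}$ with $k>1$. Then $K$ is the union of the boxes $[0,v^j]$, where $v^j$ has $j$th entry $1/k$ and all other entries $1$. On $\operatorname{conv}K$ we have $z\le\mathbf 1$ and $\mathbf 1\cdot z\le m-1+1/k$. So the barycentre of the $v^j$ maximizes $S$ there, and $\kappa=1+(k-1)(m-1)/m$.

Given $\mu\in\Delta$, let $\mu_j$ be its smallest entry. For $l\ne j$,

$$\sum_i\mu_iv^l_i/v^j_i=1+\mu_j(k-1)-\mu_l(1-1/k)\le1+\psi(k)/m,$$

and for $l=j$ the sum equals $1$. Thus (8) holds with $v=v^j$ and $\beta=1+\psi(k)/m$. Since $k\ge\kappa$, we have $\psi(k)\le(m/(m-1))^2\psi(\kappa)$.

We close the section by working out Proposition 3 for the ordered weighted norms

$$N_\sigma(z)=\sum_i\sigma_iz_{[i]},\qquad 1=\sigma_1\ge\dots\ge\sigma_m\ge0,$$

where $z_{[1]}\ge\dots\ge z_{[m]}$ are the entries of $z$ in non-increasing order. The concave majorant in the proof is Halperin's level function construction [5].

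**Proposition 6.** Every $N_\sigma$-attainable point of every problem is $N_\tau$-attainable if and only if

$$\tau_{i+1}/\tau_i\le\sigma_{i+1}/\sigma_i\quad\text{for }1\le i<m, \tag{10}$$

where $0/0$ is read as $0$.

*Proof.* Let $B$ and $K$ be the balls of $N_\sigma$ and $N_\tau$. By Proposition 3 and homogeneity, we have to decide when $B=CK$.

Assume that $B=CK$. Take $v_1>\dots>v_m>0$ with $N_\tau(v)=1$, and put $\mu=\tau v$. By (4), $v$ attains $H_K(\mu)$. If $c$ attains $H_C(\mu)$, then $u=cv$ attains $H_B(\mu)$, so $N_\sigma(u)=1$. Choose a permutation $\pi$ with $u_{\pi(1)}\ge\dots\ge u_{\pi(m)}$. For $z$ near $v$,

$$\sum_j\sigma_jc_{\pi(j)}z_{\pi(j)}\le N_\sigma(cz)\le N_\tau(z)=\tau\cdot z,$$

with equality at $z=v$. The two linear forms therefore coincide. Hence $\mu_{\pi(j)}=\sigma_ju_{\pi(j)}$, which is non-increasing in $j$.

Let $\tau_l$ be the last positive entry of $\tau$. Since $\mu_1>\dots>\mu_l>0$ and the other entries of $\mu$ vanish, $\pi(j)=j$ for $j\le l$. For these $j$, then, $\sigma_j>0$ and $\tau_jv_j/\sigma_j=u_j$ is non-increasing. Letting $v$ tend to a constant vector gives (10).

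Conversely, assume (10), at first with $\sigma,\tau>0$. By symmetry it suffices to verify (5) for $u_1\ge\dots\ge u_m>0$. Put $\mu=\sigma u$, and let $T_j$ and $M_j$ be the partial sums of $\tau$ and $\mu$, for $0\le j\le m$. Let $v_j$ be the slope on $[T_{j-1},T_j]$ of the least concave majorant of the points $(T_j,M_j)$. Then $v$ is positive and non-increasing, and $N_\tau(v)=M_m=1$.

We check that $c=u/v$ is non-increasing. If $v_j=v_{j+1}$, then clearly $c_j\ge c_{j+1}$. If $v_j>v_{j+1}$, the majorant passes through $(T_j,M_j)$. Then $\mu_j\ge\tau_jv_j$ and $\mu_{j+1}\le\tau_{j+1}v_{j+1}$, so

$$c_j\ge\tau_j/\sigma_j\ge\tau_{j+1}/\sigma_{j+1}\ge c_{j+1}.$$

Each maximal linear piece of the majorant starts at one of the given points. Summing piece by piece, we obtain $\sum_{i\le j}\sigma_ic_i=\sum_{i\le j}\mu_i/v_i\le T_j$ for all $j$. The rearrangement inequality and summation by parts now give

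$$N_\sigma(cz)\le\sum_i\sigma_ic_iz_{[i]}\le N_\tau(z),$$

which proves (5).

If zeros occur, replace each ratio $r$ in (10) by $\max(r,\varepsilon)$. This gives positive sequences that satisfy (10) and converge to $\sigma$ and $\tau$ as $\varepsilon\to0$. All the corresponding factors $c$ and $v$ lie in $[0,1]^m$, so the identity $B=CK$ passes to the limit. □

Thus the augmented Tchebycheff norms $\max_iz_i+\rho\sum z_i$ form a chain, and so do the sums of the $k$ largest entries. On the other hand, for $m\ge3$ and any $\rho>0$, the augmented norm and the sum of the two largest entries are incomparable: in suitable problems each reaches a point that the other misses.

## 4. PROPER PARETO OPTIMALITY AND THE CHOICE OF THE NORM

Let $x^*$ be a properly Pareto optimal point of a convex problem. If $a(x^*)>0$, then Geoffrion's theorem and Propositions 3 and 4 provide *positive* weights for every quasiconvex scalarizing function. When $x^*$ meets one of the goals, a further condition is needed. For norms it can be stated exactly.

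**Proposition 7.** For a monotone norm $N$ the following are equivalent.

(a) Every properly Pareto optimal point of every convex problem minimizes $N(w\,a(x))$ for some $w>0$.

(b) The same holds for the single problem $T(L_1,\mathbf 1)$.

(c) Whenever $u,y\ge0$ have the same support, $N(u)=1$, and (3) holds, the zero entries of $y$ can be replaced by positive numbers so that (3) remains valid.

*Proof.* Clearly (a) implies (b).

Assume (b). Let $u$ and $y$ be as in (c), with support $J$, and put $\mu=yu\in\Delta$. Every feasible point of $T(L_1,\mathbf 1)$ is properly Pareto optimal, with $d=m-1$. After rescaling, we therefore have a $w>0$ with $N(wx)\ge N(w\mu)=1$ for all $x\in\Delta$. The positive vector $y'=\mathbf 1/w$ then satisfies $y'\cdot z\le N(z)$ for all $z\ge0$. Adding the inequalities $y'\cdot u\le1$ and $y\cdot(w\mu)\le1$ gives

$$\sum_{i\in J}\mu_i\psi(y_i'/y_i)\le0.$$

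Hence $y'=y$ on $J$, which proves (c).

Assume (c), and let $x^*$ be a properly Pareto optimal point of a convex problem. The case $a(x^*)=0$ is trivial. Otherwise choose $\lambda>0$ with $\lambda\cdot a(x)\ge\lambda\cdot a(x^*)=1$ on $X$. Let $J$ be the support of $\mu=\lambda a(x^*)$, and let $u$ attain $H_B(\mu)$ and vanish outside $J$. Then $N(u)=1$. By (4), the vector $y$ with entries $\mu_i/u_i$ on $J$ and $0$ elsewhere satisfies (3). Let $y'>0$ be its modification given by (c), and put $w=\lambda/y'$. Then $w\,a(x^*)=u$, and for all $x\in X$

$$N(w\,a(x))\ge y'\cdot(w\,a(x))=\lambda\cdot a(x)\ge1=N(w\,a(x^*)).\qquad\square$$

**Example 2.** No $L_p$-norm with $1<p\le\infty$ satisfies these conditions.

*Details.* Take $u=y=e_1$. Condition (c) would give a $\delta>0$ with $1+\delta t\le\|(1,t)\|_p$ for all $t\ge0$, which fails for small $t>0$.

Explicitly, let $a(t)=(1-t,t)$ on $[0,1]$ and $1<p<\infty$. The point $t=0$ is properly Pareto optimal, but $(w_1(1-t))^p+(w_2t)^p$ has negative derivative there for all $w>0$. The minimizers for this problem are also computed in [10, Example 1].

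Consequently Proposition 6 of [18], which asserts the existence of positive weights for $1<p<\infty$ and ideal goals, does not hold as stated. Its proof discards the criteria that reach their maxima, and this step need not preserve Pareto optimality. The statement of Proposition 4 of [18] is unaffected, since it allows zero weights.

An arbitrarily small change of the norm restores the conclusion and makes it an equivalence.

**Proposition 8.** Let $N(z)=N_0(z)+\varepsilon\sum z_i$, where $N_0$ is a monotone norm and $\varepsilon>0$. A point of a convex problem is properly Pareto optimal if and only if it minimizes $N(w\,a(x))$ for some $w>0$.

*Proof.* Let $y$ and its support $J$ be as in Proposition 7(c). Write $z_J$ for $z$ with the entries outside $J$ replaced by zero. Then

$$y\cdot z+\varepsilon\sum_{i\notin J}z_i\le N(z_J)+\varepsilon\sum_{i\notin J}z_i\le N(z).$$

So (c) holds, and every properly Pareto optimal point is a minimizer for some positive weights.

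Conversely, let $x^*$ be a minimizer for $w>0$. Put $u=w\,a(x^*)$, $z=w\,a(x)$ and $z'=\min(u,z)$. Then

$$N(u)\le N(z)\le N(z')+N(z-z')\le N(u)-\varepsilon\,\mathbf 1\cdot(u-z')+N(z-z').$$

If $z_i<u_i$, this gives $\varepsilon(u_i-z_i)\le N(\mathbf 1)\max_j(z_j-u_j)$. Hence $x^*$ is properly Pareto optimal, with $d=N(\mathbf 1)\max_j w_j/(\varepsilon\min_j w_j)$. □

## 5. CONCLUDING REMARKS

When the conditions of Proposition 3 fail, they fail already on a finite feasible set. Indeed, if $x^*$ is not $S$-attainable, the closed sets $\{w\in\Delta:S(w\,a(x))\ge S(w\,a(x^*))\}$, $x\in X$, have empty intersection. By compactness, so do finitely many of them.

For non-homogeneous $S$, the necessity statements rely on the weights summing to one. With unrestricted weights, the last step in the proof of Proposition 3 shows that a single level set which is a factor of $B$ is enough.

The best lower bound in Proposition 5 for fixed $m$ has been determined here only up to the factor $(m/(m-1))^2$ in $\alpha-1$. We have also not extended Proposition 7 beyond norms.
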